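\documentclass{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\ap}{\mathrm{AP}}
\newcommand{\F}{\mathop{\mathbf{F}}\nolimits}
\newcommand{\G}{\mathop{\mathbf{G}}\nolimits}
\newcommand{\X}{\mathop{\mathbf{X}}\nolimits}
\newcommand{\Until}{\mathbin{\mathbf{U}}}
\newcommand{\HL}{\mathrm{Hyper^2LTL}}
\newcommand{\pad}[2]{\langle #1,#2\rangle}
\newcommand{\parti}{\mathrm{part}}

\title{Two Dichotomies for the Complexity of Second-order HyperLTL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Satisfiability, finite-state satisfiability, and model-checking for second-order HyperLTL are known to be equivalent to truth in third-order arithmetic. We study how much temporal reasoning this requires.

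Fix a finite set of \emph{flat templates}, i.e., Boolean combinations of formulas $\X^j\beta$ and $\F\beta$ with propositional $\beta$, and allow only Boolean combinations of their instances below the quantifiers. We introduce a decidable property of such sets, being \emph{hierarchical}, and prove a dichotomy under both standard and closed-world semantics. For every non-hierarchical set, all three problems remain equivalent to truth in third-order arithmetic. They are $\Sigma^2_k$-complete for sentences with $k\ge2$ blocks of set quantifiers, the first one existential. This applies already to the single template $\G(p_\pi\to p_{\pi'})$. For every hierarchical set, satisfiability and model-checking are decidable and finite-state satisfiability is recursively enumerable.

This dichotomy fails for templates of temporal depth two. A second one holds for finite sets of LTL-definable modalities that may be applied to arbitrary arguments: all three problems are decidable if every modality has bounded lookahead, and equivalent to truth in third-order arithmetic otherwise.
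\end{abstract}

\section{Introduction}

Logics for hyperproperties specify a system by relating its executions to one another. The best-known one is HyperLTL~\cite{CFKMRS}, which puts trace quantifiers in front of an LTL formula. To express properties such as common knowledge, Beutner et al.~\cite{BFFM} added quantifiers over sets of traces, obtaining $\HL$. Frenkel, Regaud, and Zimmermann~\cite{FRZ} determined the cost of this extension: satisfiability, finite-state satisfiability, and model-checking all have the complexity of truth in third-order arithmetic. This is so under standard semantics, where arbitrary sets of traces are quantified, and under closed-world semantics, where only subsets of the model are.

Their lower bounds build arithmetic out of time. A number is a position, and addition and multiplication are implemented by nested temporal formulas over dedicated propositions. Specifications, in contrast, tend to use a few simple comparisons of traces. Write $\pi=_O\pi'$ for $\G\bigwedge_{p\in O}(p_\pi\leftrightarrow p_{\pi'})$. Noninterference and generalized noninterference are obtained by quantifying the variables of
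\[
\gamma_{\mathit{ni}}=(\pi=_{\mathit{in}}\pi')\to(\pi=_{\mathit{out}}\pi')
\qquad\text{and}\qquad
\gamma_{\mathit{gni}}=(\pi=_{\mathit{high}}\pi'')\wedge(\pi'=_{\mathit{low}}\pi''),
\]
where $\mathit{high}$ and $\mathit{low}$ are disjoint and nonempty. Neither formula can tell which of two positions comes first. So it is natural to ask which comparisons of traces make set quantification hard, and whether restricting them yields fragments of intermediate complexity.

\subsection{Our Contributions}

A \emph{template} is a quantifier-free formula. For a set $\Gamma$ of templates, $\HL[\Gamma]$ consists of the sentences whose quantifier-free part is a Boolean combination of instances of templates in $\Gamma$. A template is \emph{flat} if it is a Boolean combination of formulas $\X^j\beta$ and $\F\beta$ (hence also $\G\beta$), where $\beta$ is propositional. This is a depth-one class introduced by Mascle and Zimmermann~\cite{MZ}. A \emph{$\Sigma_k$-sentence} has at most $k$ alternating blocks of set quantifiers, the first one existential and possibly empty. Trace quantifiers are not counted.

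Our main result classifies all finite sets of flat templates by a combinatorial condition, which is given in Definition~\ref{def:hier}.

\begin{thm}\label{thm:main}
It is decidable whether a finite set $\Gamma$ of flat templates is hierarchical. Under both semantics, the following hold for $\HL[\Gamma]$.
\begin{enumerate}
\item If $\Gamma$ is not hierarchical, then satisfiability, finite-state satisfiability, and model-checking are polynomial-time equivalent to truth in third-order arithmetic. For each $k\ge2$, their restrictions to $\Sigma_k$-sentences are $\Sigma^2_k$-complete.
\item If $\Gamma$ is hierarchical, then satisfiability and model-checking are decidable. Finite-state satisfiability is recursively enumerable, and it is decidable under closed-world semantics.
\end{enumerate}
\end{thm}

The first item strengthens the main theorem of~\cite{FRZ} in two ways. Hardness holds in every non-hierarchical fragment, e.g., with one proposition and the single template $\G(p_\pi\to p_{\pi'})$. Furthermore, the equivalence holds level by level from the second level on.

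The second item shows that the hypothesis of the first cannot be weakened. In the hierarchical case, we eliminate set quantifiers altogether. This remains possible if trace equality and arbitrary LTL properties of single traces are added. The two examples above fall on different sides: $\{\gamma_{\mathit{ni}}\}$ is hierarchical and $\{\gamma_{\mathit{gni}}\}$ is not. We leave open whether finite-state satisfiability under standard semantics is decidable in the hierarchical case.

The main difficulty is that a template is available only as a whole. It may combine many comparisons of many traces, and the fragment need not contain any of these comparisons, nor even equality. We write each template as an exclusive disjunction of invariants and then isolate the invariants one at a time, by reserving every other position of the traces for a suitable padding.

We also go beyond flat templates. There is a template of depth two for which all three problems are equivalent to truth in second-order arithmetic, so Theorem~\ref{thm:main} does not extend to that depth. If one fixes the temporal modalities but not their arguments, a dichotomy holds for all LTL-definable modalities. Table~\ref{tab} collects the results.

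\begin{table}[h]
\centering\small
\caption{Complexity of fragments of $\HL$. T2A and T3A mean equivalence to truth in second- and third-order arithmetic. Entries hold for standard (std) and closed-world (cw) semantics unless marked.}
\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
Fragment & Sat., model-checking & Finite-state sat. & Reference\\
\midrule
full logic & T3A & T3A & \cite{FRZ}\\
flat, not hierarchical & T3A & T3A & Thm.~\ref{thm:main}\\
\quad $\Sigma_k$-sentences, $k\ge2$ & $\Sigma^2_k$-complete & $\Sigma^2_k$-complete & Thm.~\ref{thm:main}\\
flat, hierarchical & decidable & r.e.\ (std), decidable (cw) & Thm.~\ref{thm:main}\\
the depth-two template $\gamma_{\mathit{fin}}$ & T2A & T2A & Prop.~\ref{prop:two}\\
only bounded modalities & decidable & decidable & Thm.~\ref{thm:mod}\\
some unbounded modality & T3A & T3A & Thm.~\ref{thm:mod}\\
\bottomrule
\end{tabular}
\end{table}

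\subsection{Outline}

Section~\ref{sec:prel} fixes notation. Section~\ref{sec:mem} gives a sufficient condition for the lower bounds, and Section~\ref{sec:hier} defines hierarchical sets. The two items of Theorem~\ref{thm:main} are proven in Sections~\ref{sec:wild} and~\ref{sec:tame}. Section~\ref{sec:beyond} treats depth two and arbitrary modalities. Related work and open questions follow in Sections~\ref{sec:rel} and~\ref{sec:conc}.

\section{Preliminaries}\label{sec:prel}

Fix a nonempty finite set $\ap$ of propositions and let $A=2^{\ap}$. A trace is a word in $A^\omega$. The \emph{columns} of a tuple $(w_1,\dots,w_r)$ of infinite words are the tuples $(w_1(i),\dots,w_r(i))$ for $i\in\nats$. Its \emph{content} is the set of its columns.

A finite transition system is a finite directed graph without dead ends, with a (possibly empty) set of initial vertices and with vertex labels from $A$. Its traces are the label sequences of the infinite paths from initial vertices.

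\subsection{$\HL$}

A formula consists of a prefix of quantifiers $\exists X$, $\forall X$, $\exists\pi\in X$, and $\forall\pi\in X$, followed by a \emph{body}. The body is built from atoms $p_\pi$ with $p\in\ap$ by Boolean connectives and the operators $\X$ and $\Until$, from which $\F$ and $\G$ are derived. It is evaluated as an LTL formula on the sequence of columns of the traces assigned to its variables.

In a sentence, only two set variables may occur freely. The variable $X_d$ denotes the set $T\subseteq A^\omega$ over which the sentence is evaluated, and $X_a$ denotes $A^\omega$. Under \emph{standard semantics}, set quantifiers range over the subsets of $A^\omega$. Under \emph{closed-world semantics}, they range over the subsets of $T$, and $X_a$ may not be used. HyperLTL is the fragment in which every quantifier is a trace quantifier over $X_d$.

Bodies and finite transition systems effectively define $\omega$-regular relations on $A^\omega$. We use two consequences of B\"uchi's work~\cite{Buchi}. First, one can decide whether a given first-order sentence holds in $A^\omega$ with given $\omega$-regular relations. Second, every nonempty $\omega$-regular relation contains a tuple of ultimately periodic traces.

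\subsection{Problem Statement}

An \emph{instance} of a template $\gamma(\pi_1,\dots,\pi_r)$ arises by substituting trace variables, not necessarily distinct, for $\pi_1,\dots,\pi_r$. Propositions cannot be substituted. For fixed $\Gamma$, the \emph{three problems} for $\HL[\Gamma]$ ask whether a given sentence of the fragment is satisfied
\begin{itemize}
\item by some set of traces (satisfiability),
\item by the set of traces of some finite transition system (finite-state satisfiability), and
\item by the set of traces of a given finite transition system (model-checking).
\end{itemize}

\subsection{Arithmetic}

Second-order arithmetic is interpreted in $(\nats,+,\cdot,<,\in)$ and quantifies over numbers and sets of numbers. Third-order arithmetic also quantifies over sets of sets of numbers. A $\Sigma^2_k$-formula has $k$ alternating blocks of third-order quantifiers, the first one existential, followed by a formula without such quantifiers. The class $\Sigma^2_k$ contains the subsets of $\nats$ defined by these formulas. For $k\ge1$, the set of true $\Sigma^2_k$-sentences is $\Sigma^2_k$-complete under computable many-one reductions.

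\begin{prop}[essentially \cite{FRZ}]\label{prop:upper}
Under both semantics, the three problems for $\HL$ reduce in polynomial time to truth in third-order arithmetic. For $k\ge1$, their restrictions to $\Sigma_k$-sentences are in $\Sigma^2_k$.
\end{prop}

\begin{proof}
The first claim is proven in~\cite[Sections 4 and 5]{FRZ}. The reductions given there replace each set quantifier by a third-order quantifier of the same kind. All other third-order quantifiers they introduce are existential and outermost. Using a pairing $(Y,Z)$ of sets of numbers, we have
\[
\forall Y.\,\exists\mathcal Y.\,\psi(Y,\mathcal Y)\iff\exists\mathcal Y.\,\forall Y.\,\psi(Y,\{Z\mid (Y,Z)\in\mathcal Y\}).
\]
This rule and its dual move the third-order quantifiers to the front without changing their order, which yields a $\Sigma^2_k$-sentence.
\end{proof}

\section{Encoding Arithmetic by Membership}\label{sec:mem}

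In this section, $\Gamma$ is an arbitrary set of templates. We show that the lower bounds follow once $\Gamma$ can mimic the membership relation between numbers and sets of numbers.

A \emph{$\Gamma$-formula with parameters} is built from instances of templates in $\Gamma$ by Boolean connectives and trace quantifiers $\exists\pi\in Z$ and $\forall\pi\in Z$. It need not be prenex. Each of its set variables is assigned a fixed nonempty set of traces, called a parameter. Parameters are arbitrary and need not be definable. In particular, singleton parameters provide constants.

\begin{defi}
$\Gamma$ \emph{encodes membership} if there are a $\Gamma$-formula with parameters $\varepsilon(\pi,\pi')$, traces $x_n$ for $n\in\nats$, and traces $y_M$ for $M\subseteq\nats$, such that $\varepsilon(x_n,y_M)$ holds if and only if $n\in M$.
\end{defi}

\begin{thm}\label{thm:mem}
If $\Gamma$ encodes membership, then under both semantics the three problems for $\HL[\Gamma]$ are polynomial-time equivalent to truth in third-order arithmetic. For each $k\ge2$, their restrictions to $\Sigma_k$-sentences are $\Sigma^2_k$-complete.
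\end{thm}

\begin{proof}
The upper bounds are Proposition~\ref{prop:upper}. For the lower bounds, let $\xi$ be a sentence of third-order arithmetic. We may assume that it is prenex, with connectives $\neg,\vee,\wedge$ and with atoms of the forms $a<b$, $a+b=c$, $a\cdot b=c$, $a\in Y$, and $Y\in\mathcal Y$. We construct a sentence $\varphi_\xi$ of $\HL[\Gamma]$, without $X_a$ and $X_d$, such that
\begin{enumerate}
\item[(i)] if $\varphi_\xi$ has a model under either semantics, then $\xi$ is true, and
\item[(ii)] if $\xi$ is true, then $A^\omega$ is a model of $\varphi_\xi$ under both semantics.
\end{enumerate}
As $A^\omega$ is the set of traces of a fixed finite transition system, this is a reduction to all three problems.

All set quantifiers of $\varphi_\xi$ range over nonempty sets only. This is achieved by writing $\exists X.\,\exists\pi\in X$ and $\forall X.\,\forall\pi\in X$ with a fresh $\pi$. The first one is existential, so the sentence is false if no nonempty set is available. Otherwise, all quantifiers have nonempty ranges and the usual prenexing rules are valid.

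\emph{Numbers and sets.} The sentence starts by existentially quantifying the parameters of $\varepsilon$ and two sets $I$ and $J$. Consider arbitrary values of these variables. Define two equivalence relations on traces by
\[
x\approx x'\iff\forall y\in J.\ \varepsilon(x,y)\leftrightarrow\varepsilon(x',y),
\qquad
y\sim y'\iff\forall x\in I.\ \varepsilon(x,y)\leftrightarrow\varepsilon(x,y').
\]
Let $N=I/{\approx}$. Each $y\in J$ represents the subset $\{[x]\mid x\in I,\ \varepsilon(x,y)\}$ of $N$, and $y,y'\in J$ represent the same subset exactly if $y\sim y'$. Let $\mathcal P$ be the family of represented subsets. Every first-order statement about the two-sorted structure $(N,\mathcal P,\in)$, including equality, can now be written with templates from $\Gamma$ and trace quantifiers.

A pair $(X,X')$ of nonempty sets of traces \emph{codes} the set of those $[x]\in N$ for which $x$ is $\approx$-equivalent both to a member of $X$ and to a member of $X'$. This condition is expressible with trace quantifiers. If $|N|\ge2$, then every subset of $N$ is an intersection of two nonempty subsets, so it is coded by a pair of subsets of $I$. Hence, under both semantics, two set quantifiers simulate a quantifier over all subsets of $N$. Using $\sim$ and $J$, we code subsets of $\mathcal P$ in the same way, and all of them are coded if $|\mathcal P|\ge2$.

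\emph{Order, addition, and multiplication.} A triple of elements of a linear order has one of 13 \emph{order patterns}, which record the comparisons between its entries. A triple is determined by its pattern and the set of its entries. The sentence existentially quantifies codes of subsets $\mathcal R^<$, $\mathcal R^+_o$, and $\mathcal R^\times_o$ of $\mathcal P$, where $o$ ranges over the patterns.

Let $a<b$ mean that some member of $\mathcal R^<$ contains $a$ but not $b$. Let $a+b=c$ mean that, for some $o$, the triple $(a,b,c)$ has pattern $o$ and $\{a,b,c\}\in\mathcal R^+_o$. Define $a\cdot b=c$ likewise. Let $\alpha$ be the first-order statement that
\begin{itemize}
\item $<$ is a linear order on $N$ with a least and no greatest element, in which every element except the least has an immediate predecessor,
\item every nonempty member of $\mathcal P$ has a least element, and
\item the two ternary relations are graphs of total functions that satisfy the recursion equations of addition and multiplication, with respect to the least element and the successor relation of $<$.
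\end{itemize}
Let $\varphi_{\mathit{full}}$ state, using two universal set quantifiers, that every coded subset of $N$ belongs to $\mathcal P$. Let $\xi^*$ be $\xi$ with numbers ranging over $N$, sets of numbers over $\mathcal P$, and third-order variables over the coded subsets of $\mathcal P$. The sentence $\varphi_\xi$ consists of the existential quantifiers introduced above, followed by $\alpha\wedge\varphi_{\mathit{full}}\wedge\xi^*$. Since each atom of $\xi$ is replaced by a fixed formula, a prenex form is computable in polynomial time.

\emph{Correctness.} If $\alpha$ holds, then $N$ is infinite, so all its subsets are coded. Then $\varphi_{\mathit{full}}$ gives $\mathcal P=2^N$. Consequently, $<$ is a well-order of type $\omega$ and the two functions are addition and multiplication. As all subsets of $\mathcal P$ are coded, $\xi^*$ holds if and only if $\xi$ is true. This proves (i).

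For (ii), choose the given parameters of $\varepsilon$, $I=\{x_n\mid n\in\nats\}$, and $J=\{y_M\mid M\subseteq\nats\}$. Then $(N,\mathcal P,\in)$ is a copy of $(\nats,2^\nats,\in)$. Let $\mathcal R^<$ consist of the finite initial segments. Let $\mathcal R^+_o$ and $\mathcal R^\times_o$ consist of the sets of entries of the triples with pattern $o$ in the graph of the respective operation. Then $\alpha$ and $\varphi_{\mathit{full}}$ hold, and hence so does $\xi^*$.

Finally, let $\xi$ be a $\Sigma^2_k$-sentence with $k\ge2$. When prenexing, merge the initial existential quantifiers with the first block of $\xi^*$, and the two set quantifiers of $\varphi_{\mathit{full}}$ with the second block. The result is a $\Sigma_k$-sentence.
\end{proof}

\begin{rem}
The theorem does not extend to $k=1$. In a $\Sigma_1$-sentence, replace each quantified set variable by a relation symbol that takes the preceding trace variables as additional arguments. Under closed-world semantics, the sentence then says that some expansion of the model satisfies a first-order sentence. By the L\"owenheim--Skolem theorem, countable models suffice, so closed-world satisfiability is in $\Sigma^1_1$.
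\end{rem}

\section{Hierarchical Sets of Templates}\label{sec:hier}

Until the end of Section~\ref{sec:tame}, $\Gamma$ is a finite set of flat templates. Write them as Boolean combinations of formulas $\X^j\beta$ and $\F\beta$. Let $m\in\nats$ be the least number that exceeds all exponents $j$ used.

The \emph{tail} of a trace is its suffix from position $m$ on. The \emph{sort} of a trace is the pair $s=(u,S)$, where $u\in A^m$ is its prefix of length $m$ and $S\subseteq A$ is the set of letters in its tail.

Let $s_i=(u_i,S_i)$ be sorts. A \emph{relation on $(s_1,\dots,s_r)$} is a subset of $S_1\times\dots\times S_r$ whose projection to the $i$-th coordinate is all of $S_i$, for every $i$. We regard the sorts as part of the relation. These relations are exactly the contents of the tails of tuples of traces of sorts $s_1,\dots,s_r$.

\begin{lem}\label{lem:nf}
For every $r$-ary $\gamma\in\Gamma$ and all sorts $s_1,\dots,s_r$, there is a unique set $\mathcal U$ of relations on $(s_1,\dots,s_r)$ with the following property. A tuple of traces of these sorts whose tails have content $C$ satisfies $\gamma$ if and only if the number of $U\in\mathcal U$ with $C\subseteq U$ is odd. The set $\mathcal U$ is computable.
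\end{lem}

\begin{proof}
The sorts determine the first $m$ columns. Hence the truth value of each $\X^j\beta$ and $\F\beta$, and thus of $\gamma$, is a computable function of $C$. Go through the relations $C$ in order of decreasing size. Once all strict supersets of $C$ have been treated, exactly one of the choices $C\in\mathcal U$ and $C\notin\mathcal U$ gives the required parity for $C$.
\end{proof}

The members of all these sets $\mathcal U$ are the \emph{components} of $\Gamma$. For relations $D$ on $(s,s')$ and $D'$ on $(s',s'')$, the composition
\[
DD'=\{(a,c)\mid (a,b)\in D\text{ and }(b,c)\in D'\text{ for some }b\}
\]
is a relation on $(s,s'')$. The \emph{links} of $\Gamma$ form the smallest set that is closed under composition and contains the projection of every component to every ordered pair of distinct coordinates. This set is finite and closed under converses.

A binary relation $D$ is \emph{difunctional} if $(a,b'),(a',b'),(a',b)\in D$ implies $(a,b)\in D$, i.e., if $DD^{-1}D=D$. A relation $W$ of arity at least two is \emph{decomposable} if it contains every tuple whose projections to pairs of coordinates all belong to the corresponding projections of $W$.

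\begin{defi}\label{def:hier}
$\Gamma$ is \emph{hierarchical} if
\begin{description}
\item[(H1)] every link is difunctional,
\item[(H2)] every component of arity at least two is decomposable, and
\item[(H3)] for every sort $s$, the links on $(s,s)$ that are equivalence relations are linearly ordered by inclusion.
\end{description}
\end{defi}

Components and links are computable, so being hierarchical is decidable.

\begin{exa}\label{exa}
In the following, $m=0$, so a sort is just a nonempty set of letters.
\begin{enumerate}
\item Let $\ap=\{p\}$, write letters as bits, and consider the sort $\{0,1\}$ in every coordinate. The template $\G(p_\pi\to p_{\pi'})$ has the component $\{00,01,11\}$ and violates (H1). The template $\G(p_\pi\oplus p_{\pi'}\oplus p_{\pi''})$ has the component $\{100,010,001,111\}$ and violates (H2).

\item The set $\{=_{O_1},\dots,=_{O_n}\}$ is hierarchical if and only if $O_1,\dots,O_n$ are linearly ordered by inclusion. To see this, let $D_O=\{(a,b)\in S\times S'\mid a\cap O=b\cap O\}$. If $D_O$ projects onto $S$ and $S'$, it is the only component of $=_O$ on these sorts. Otherwise, there is none. For $O\subseteq O'$, a composition of relations $D_O$ and $D_{O'}$, in either order, has the form $D_O$. So for a chain, all links have the form $D_{O_i}$, and (H1)--(H3) hold. If two of the sets are incomparable, then (H3) fails for the sort $A$.

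\item The template $\gamma_{\mathit{ni}}$ is the exclusive disjunction of $=_\emptyset$, $=_{\mathit{in}}$, and $=_{\mathit{in}\cup\mathit{out}}$. Its components are among theirs, so it is hierarchical. The template $\gamma_{\mathit{gni}}$ has the incomparable links $D_{\mathit{high}}$ and $D_{\mathit{low}}$ on the sort $A$, so it is not.
\end{enumerate}
\end{exa}

\section{The Complexity of Non-hierarchical Fragments}\label{sec:wild}

By Theorem~\ref{thm:mem}, the first item of Theorem~\ref{thm:main} follows from the next statement.

\begin{thm}\label{thm:wild}
A finite set of flat templates that does not encode membership is hierarchical.
\end{thm}

To prove it, we express components and links by formulas with parameters. We do so on traces whose tails interleave a fixed padding with a variable data word. The padding forces certain columns to occur, which switches off all components that do not contain them.

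For a sort $s=(u,S)$, a word $v\in S^\omega$ in which all letters of $S$ occur, and a \emph{data word} $w\in S^\omega$, let
\[
\pad vw=u\,v(0)\,w(0)\,v(1)\,w(1)\cdots.
\]
This is a trace of sort $s$. A \emph{padding} on $(s_1,\dots,s_r)$ is a tuple $\bar v$ of infinite words whose content is a relation on these sorts and in which every column that occurs does so infinitely often. Every relation is the content of a padding, and subtuples of paddings are paddings.

Paddings can be \emph{extended}: if the content of $\bar v$ is the projection of a relation $Q$ to some of its coordinates, then $\bar v$ is the corresponding subtuple of a padding with content $Q$. Indeed, split the positions at which a column occurs into infinite sets, one for each extension of that column in $Q$.

\begin{defi}
Let $W$ be a relation and $\bar v$ a padding, both on $(s_1,\dots,s_r)$. A \emph{test for $W$ at $\bar v$} is a $\Gamma$-formula with parameters that, for all $w_i\in S_i^\omega$, holds for $(\pad{v_1}{w_1},\dots,\pad{v_r}{w_r})$ if and only if all columns of $(w_1,\dots,w_r)$ are in $W$. We call $W$ \emph{testable} if it has a test at every padding whose content is $W$.
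\end{defi}

For fixed $v$, the set $\{\pad vw\mid w\in S^\omega\}$ can serve as a parameter. So a formula can quantify over the data word in a coordinate, and it can also fix that word.

\begin{lem}\label{lem:closure}\hfill
\begin{enumerate}
\item Projections of testable relations to tuples of distinct coordinates are testable.
\item Compositions of testable binary relations are testable.
\item A testable difunctional relation $D$ has a test at every padding on its sorts whose content is a subset of $D$.
\end{enumerate}
\end{lem}

\begin{proof}
1.) Let $W$ be testable. Extend a padding whose content is the projection to one with content $W$. In the test for $W$, existentially quantify the data words of the added coordinates.

2.) Let $D$ and $D'$ be testable and let $Q=\{(a,b,c)\mid(a,b)\in D,\ (b,c)\in D'\}$. Since relations project onto their sorts, the three binary projections of $Q$ are $D$, $D'$, and $DD'$. Extend a padding $(v_1,v_3)$ with content $DD'$ to a padding $(v_1,v_2,v_3)$ with content $Q$. Take the conjunction of the tests for $D$ at $(v_1,v_2)$ and for $D'$ at $(v_2,v_3)$, and existentially quantify the second data word.

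3.) Let $(v_1,v_2)$ be a padding with content $C\subseteq D$, and let
\[
Q=\{(a,b,a',b')\mid(a,b)\in C\text{ and }(a,b'),(a',b'),(a',b)\in D\}.
\]
The projection of $Q$ to the coordinates $(1,2)$ is $C$, as $(a,b,a,b)\in Q$ for $(a,b)\in C$. The projections to $(1,4)$, $(3,4)$, and $(3,2)$ all equal $D$. Indeed, for $(c,d)\in D$, choose $a$ and $b$ with $(c,b),(a,d)\in C$. Then $(c,b,c,d)$ and $(a,d,c,d)$ are in $Q$.

Extend $(v_1,v_2)$ to a padding $(v_1,\dots,v_4)$ with content $Q$. Take the conjunction of the tests for $D$ at $(v_1,v_4)$, $(v_3,v_4)$, and $(v_3,v_2)$, and existentially quantify the last two data words. This is a test for $DD^{-1}D=D$ at $(v_1,v_2)$.
\end{proof}

Next, we show that testable relations satisfy the three conditions of Definition~\ref{def:hier} unless membership is encoded.

\begin{lem}\label{lem:obstr}
Assume that $\Gamma$ does not encode membership.
\begin{enumerate}
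\item Every testable binary relation is difunctional.
\item Every testable relation of arity at least two is decomposable.
\item Any two testable equivalence relations on $(s,s)$ are comparable, for every sort $s$.
\end{enumerate}
\end{lem}

\begin{proof}
In each case, we encode membership from a counterexample. Once a padding is fixed, we identify data words with the traces they induce.

1.) Let $(a,b'),(a',b'),(a',b)\in D$ and $(a,b)\notin D$, and fix a padding with content $D$. Let $x_n$ have the letter $a$ at position $n$ and $a'$ elsewhere. Let $y_M$ have $b$ at the positions in $M$ and $b'$ elsewhere. The test for $D$ fails on $(x_n,y_M)$ exactly if $n\in M$, so its negation encodes membership.

2.) Let $W$ be testable and let $c\notin W$ be a tuple whose binary projections belong to those of $W$. Choose a minimal set of coordinates on which the projection of $c$ is not in the projection of $W$. It has at least three elements. By Lemma~\ref{lem:closure}.1, we may replace $W$ and $c$ by their projections to this set. By minimality, for each $i\in\{1,2,3\}$ there is a letter $c_i'\neq c_i$ such that replacing $c_i$ by $c_i'$ turns $c$ into a member of $W$.

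Fix a padding with content $W$, and fix the data word $c_i^\omega$ in every coordinate $i>3$. In the coordinates $i\le3$, we use only the letters $c_i$ and $c_i'$, written $0$ and $1$. The test for $W$ then allows the columns $100$, $010$, and $001$, and it forbids $000$.

If it allows $101$, fix the second data word to be $0^\omega$. In the first and third coordinate, the test now allows $01$, $11$, and $10$ but not $00$, so the construction from item~1 applies. The case that $011$ is allowed is symmetric.

So assume that both $101$ and $011$ are forbidden. Let $x_n$ be $1$ exactly at position $2n$, and let $y_M$ be $1$ exactly at the positions $2i+1$ with $i\in M$. Let $z_{n,M}$ be $1$ exactly where $x_n$ and $y_M$ are both $0$. The column $11$ does not occur in $(x_n,y_M)$. Hence, $z_{n,M}$ is the only $z\in\{0,1\}^\omega$ for which $(x_n,y_M,z)$ passes the test. Also, $z_{n,M}$ determines $n$ and $M$. With the parameter $Z=\{z_{n,M}\mid n\in M\}$, we therefore have $n\in M$ if and only if $(x_n,y_M,z)$ passes the test for some $z\in Z$.

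3.) Let $\theta$ and $\eta$ be testable equivalence relations with $(a,a')\in\theta\setminus\eta$ and $(b,b')\in\eta\setminus\theta$. Both are difunctional and contain the diagonal. By Lemma~\ref{lem:closure}.3, both have tests at one and the same padding $(v,v)$.

For $K,M\subseteq\nats$, define a data word $z_{K,M}$ as follows. At position $2i$, it has $a'$ if $i\in K$ and $a$ otherwise. At position $2i+1$, it has $b'$ if $i\in M$ and $b$ otherwise. The pair $(z_{K,M},z_{K',M'})$ passes the test for $\eta$ exactly if $K=K'$, and the test for $\theta$ exactly if $M=M'$.

Let $x_n=z_{\{n\},\emptyset}$, $y_M=z_{\emptyset,M}$, and $Z=\{z_{\{n\},M}\mid n\in M\}$. Then $n\in M$ if and only if there is a $z\in Z$ such that $(x_n,z)$ passes the test for $\eta$ and $(z,y_M)$ passes the test for $\theta$.
\end{proof}

It remains to extract the components from the templates. The two lemmata make an induction possible: once a component is testable, it can also be tested at smaller paddings, where it can then be cancelled.

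\begin{proof}[Proof of Theorem~\ref{thm:wild}]
Assume that $\Gamma$ does not encode membership. Fix $\gamma\in\Gamma$ and sorts $s_1,\dots,s_r$, and let $\mathcal U$ be as in Lemma~\ref{lem:nf}. We show that each $U\in\mathcal U$ is testable, assuming inductively that all $U'\in\mathcal U$ with $U'\supsetneq U$ are.

Let $\bar v$ be a padding with content $U$ and consider such a $U'$. Its arity is at least two, as there is only one unary relation on a sort. By Lemmata~\ref{lem:closure}.1 and~\ref{lem:obstr}.1, its projection to any pair $(i,j)$ of distinct coordinates is testable and difunctional. This projection contains the content of $(v_i,v_j)$, so by Lemma~\ref{lem:closure}.3 it has a test at $(v_i,v_j)$. By Lemma~\ref{lem:obstr}.2, $U'$ is decomposable. Hence, the conjunction $\tau_{U'}$ of these tests is a test for $U'$ at $\bar v$.

Now let $\bar w$ be a tuple of data words with content $C$. The traces $\pad{v_i}{w_i}$ have sorts $s_i$, and their tails have content $U\cup C$. By Lemma~\ref{lem:nf}, they satisfy $\gamma$ if and only if the number of $U'\in\mathcal U$ with $U\subseteq U'$ and $C\subseteq U'$ is odd. Therefore,
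\[
\gamma\ \oplus\bigoplus_{U'\in\mathcal U,\ U'\supsetneq U}\tau_{U'}
\]
holds if and only if $C\subseteq U$. So it is a test for $U$ at $\bar v$, which completes the induction.

Thus all components are testable, and by Lemma~\ref{lem:closure} so are all links. Lemma~\ref{lem:obstr} now yields (H1), (H2), and (H3).
\end{proof}

\section{The Complexity of Hierarchical Fragments}\label{sec:tame}

We prove the second item of Theorem~\ref{thm:main} for a larger fragment. Let $\Gamma^+$ consist of $\Gamma$, the template $\pi=_{\ap}\pi'$, and all templates with a single trace variable, flat or not.

\begin{thm}\label{thm:tame}
Let $\Gamma$ be a hierarchical finite set of flat templates, and fix one of the two semantics.
\begin{enumerate}
\item From a sentence of $\HL[\Gamma^+]$, one can compute a $\HL$ sentence without set quantifiers that has the same nonempty models. Under closed-world semantics, it is a HyperLTL sentence.
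\item Satisfiability and model-checking for $\HL[\Gamma^+]$ are decidable. Finite-state satisfiability is recursively enumerable, and under closed-world semantics it coincides with satisfiability.
\end{enumerate}
\end{thm}

A \emph{nested structure} is a nonempty set with equivalence relations $E_1\supseteq\dots\supseteq E_h$, where $h\ge0$, and with a colouring by finitely many colours. We first show that hierarchical templates see no more than such a structure.

\begin{lem}\label{lem:nested}
If $\Gamma$ is hierarchical, then one can compute bodies defining the relations and colours of a nested structure on $A^\omega$ with the following property. Every $\gamma\in\Gamma$ is effectively equivalent to a Boolean combination of statements $E_\ell(\pi_i,\pi_j)$ and ``$\pi_i$ has colour $c$''.
\end{lem}

\begin{proof}
By (H3), the links on $(s,s)$ that are equivalence relations can be listed as $\theta_s^1\supsetneq\dots\supsetneq\theta_s^{h_s}$. Let $h$ be the largest $h_s$. For a trace $t$ with sort $s$ and tail $w$, and for $\ell\le h_s$, let $\parti_\ell(t)$ be the partition of $\nats$ in which $i$ and $j$ share a block if $(w(i),w(j))\in\theta_s^\ell$. For $\ell>h_s$, let $\parti_\ell(t)=\bot$. Define
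\[
E_\ell(t,t')\iff\parti_e(t)=\parti_e(t')\text{ for all }e\le\ell.
\]
The colour of a trace consists of its sort and the order in which the letters first appear in its tail. This is a nested structure.

Colours are definable using $\X$ and $\Until$. Whether $E_\ell(t,t')$ holds depends only on the two sorts $s,s'$ and the content of the two tails. Indeed, for $e\le\min(h_s,h_{s'})$, the $e$-th partitions are equal if and only if any two columns $(a,a')$ and $(b,b')$ of the tails satisfy $(a,b)\in\theta_s^e\Leftrightarrow(a',b')\in\theta_{s'}^e$. So $E_\ell$ is definable as well.

By Lemma~\ref{lem:nf} and (H2), each template is a Boolean combination of statements about sorts and statements of the form ``$t$ and $t'$ have sorts $s$ and $s'$, and all columns of their tails are in $D$'', where $D$ is a link on $(s,s')$. It remains to express the latter.

By (H1), the links $\theta=DD^{-1}$ and $\theta'=D^{-1}D$ are equivalence relations. Moreover, there is a bijection $g$ from the $\theta$-classes to the $\theta'$-classes such that $D$ is the union of the sets $K\times g(K)$. If a link $\eta\supseteq\theta$ on $(s,s)$ is an equivalence relation, then its image under $g$ is the link $D^{-1}\eta D\supseteq\theta'$. The same holds in the other direction. Hence, $g$ maps the part of the list for $s$ above $\theta$ bijectively onto the part of the list for $s'$ above $\theta'$, preserving inclusion. So there is an $\ell$ such that $\theta=\theta_s^\ell$, $\theta'=\theta_{s'}^\ell$, and $g$ maps $\theta_s^e$ to $\theta_{s'}^e$ for all $e\le\ell$.

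Let $t$ and $t'$ have sorts $s$ and $s'$. We claim that all columns of their tails are in $D$ if and only if
\begin{enumerate}
\item[(a)] $E_\ell(t,t')$ holds, and
\item[(b)] for each $i$, the map $g$ sends the $i$-th $\theta$-class to appear in the tail of $t$ to the $i$-th $\theta'$-class to appear in the tail of $t'$.
\end{enumerate}
If all columns are in $D$, then at each position of the tails, $g$ maps the class of the letter of $t$ to the class of the letter of $t'$. This implies (a) and (b). Conversely, (a) gives $\parti_\ell(t)=\parti_\ell(t')$. Order the blocks of this partition by their least elements. On the $i$-th block, each tail carries its $i$-th class to appear, so (b) puts all columns into $D$.

Since (b) depends only on the two colours, the lemma follows.
\end{proof}

Nested structures are coloured trees of bounded height. On such trees, monadic second-order logic (MSO) is known to collapse to first-order logic, see Gajarsk\'y and Hlin\v en\'y~\cite{GH} for the finite case. We need an effective version for structures of any cardinality, so we include the counting argument.

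\begin{lem}\label{lem:elim}
From an MSO sentence $\psi$ about nested structures, one can compute a first-order sentence that is equivalent to $\psi$ on all nested structures. Every nested structure that satisfies $\psi$ has a finite substructure that satisfies $\psi$.
\end{lem}

\begin{proof}
View a nested structure as a tree. The root is the universe, the nodes at depth $\ell$ are the $E_\ell$-classes, and the leaves at depth $h+1$ are the elements. Let $n\ge1$. The \emph{$n$-type} of a leaf is its colour. The $n$-type of an inner node records, for each $n$-type, the minimum of $n$ and the number of children of that type. There are finitely many $n$-types, and they can be listed. For $n'\ge n$, the $n'$-type determines the $n$-type.

Represent elements by singleton sets. We may then take the atomic formulas to be ``$X\subseteq Y$'', ``$X$ is a singleton'', ``all elements of $X$ have colour $c$'', and ``$X\cup Y$ meets at most one $E_\ell$-class''. We treat the values of free variables as part of the colouring. By induction on formulas, we compute an $n$ such that truth depends only on the $n$-type of the root. For atomic formulas, $n=2$ suffices. For Boolean combinations, take the maximum.

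Consider $\exists X.\,\chi$, where $n$ suffices for $\chi$. Let $q$ bound the number of $n$-types for the colouring refined by $X$. We show the following by induction on the height. If two nodes $v,v'$ of equal height have the same $nq$-type, then for each choice of $X$ below $v$, some choice of $X$ below $v'$ yields the same refined $n$-type. Applied to roots, this shows that $nq$ suffices for $\exists X.\,\chi$.

The claim is clear for leaves. For inner nodes, fix an $nq$-type and let $B$ and $B'$ be the sets of children of $v$ and $v'$ of that type. The refined $n$-types split $B$ into at most $q$ nonempty parts. We split $B'$ into corresponding parts such that corresponding sizes are equal or both at least $n$. If $|B|=|B'|$, use a bijection. Otherwise, both sets have at least $nq$ elements, so one part of $B$ has at least $n$. For each other part, of size $\kappa$, take $\min(\kappa,n)$ elements of $B'$. At least $n$ elements remain for the distinguished part. By the induction hypothesis, each child in $B'$ can be given the refined $n$-type of its part. Doing this for all $nq$-types proves the claim.

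Now let $n$ suffice for $\psi$. Prune a tree by keeping, at each node and for each $n$-type, exactly $n$ children of that type if there are more. This preserves $n$-types and yields a finite substructure, which proves the second assertion. The pruned tree can be read off from the $n$-type of the root. So we can compute the root types for which $\psi$ holds by evaluating $\psi$ on finitely many finite trees. Finally, ``the node at depth $\ell$ above $x$ has $n$-type $\tau$'' is first-order definable by downward induction on $\ell$, since it only requires counting classes or elements up to $n$. The disjunction over the computed root types is equivalent to $\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tame}]
Let $\varphi$ be a sentence of $\HL[\Gamma^+]$. Let $\mathfrak N$ be the structure from Lemma~\ref{lem:nested}, with colours refined by the truth values of the one-variable templates in $\varphi$. Its relations and colours are $\omega$-regular. Under standard semantics, ``$T$ satisfies $\varphi$'' is an MSO statement about $\mathfrak N$, with colours further refined by membership in $T$. Under closed-world semantics, this is true as well, by relativizing set quantifiers to $T$. For nonempty $T$, it is then also an MSO statement about the substructure induced by $T$.

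1.) Apply Lemma~\ref{lem:elim}, using the induced substructure for closed-world semantics. In the resulting first-order sentence, replace relations, colours, and equality by their defining bodies. Under closed-world semantics, let the quantifiers range over $X_d$. Under standard semantics, let them range over $X_a$, and express membership of $\pi$ in $T$ by $\exists\pi'\in X_d.\ \pi=_{\ap}\pi'$. For nonempty $T$, prenexing preserves the meaning.

2.) By Lemma~\ref{lem:elim} and B\"uchi's theorem, MSO sentences about $\mathfrak N$ are decidable, also if the colours are refined by a given $\omega$-regular set. This decides model-checking. It also decides satisfiability, since MSO can quantify over $T$. Enumerating finite transition systems and model-checking them shows that finite-state satisfiability is recursively enumerable.

Finally, let $T$ be a model of $\varphi$ under closed-world semantics. If $T$ is empty, it is the set of traces of a system without initial vertices. Otherwise, Lemma~\ref{lem:elim} provides a finite model $\{t_1,\dots,t_n\}$. The tuples of traces with the same colours, equalities, and $E_\ell$-relations as $(t_1,\dots,t_n)$ form a nonempty $\omega$-regular relation. This relation contains a tuple of ultimately periodic traces. These traces form a model of $\varphi$, and they are the traces of a finite disjoint union of lassos.
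\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Beyond Flat Templates}\label{sec:beyond}

\subsection{Temporal Depth Two}

A single nesting of temporal operators produces an intermediate case. Let $\ap=\{p\}$ and
\[
\gamma_{\mathit{fin}}=\G(p_\pi\to p_{\pi'})\wedge\F\G(p_\pi\leftrightarrow p_{\pi'}).
\]

\begin{prop}\label{prop:two}
Under both semantics, the three problems for $\HL[\{\gamma_{\mathit{fin}}\}]$ are equivalent to truth in second-order arithmetic under computable many-one reductions.
\end{prop}

\begin{proof}
For the lower bound, let $p$ hold on $x_n$ exactly at $n$ and on $y_M$ exactly at the positions in $M$. For finite $M$, the pair $(x_n,y_M)$ satisfies $\gamma_{\mathit{fin}}$ if and only if $n\in M$. Given a second-order sentence $\xi$, repeat the proof of Theorem~\ref{thm:mem} with $\varepsilon=\gamma_{\mathit{fin}}$ and three changes. Omit $\varphi_{\mathit{full}}$, require a least element in every nonempty coded subset of $N$, and let the set variables of $\xi$ range over coded subsets of $N$. Property (i) holds as before. Property (ii) holds with $J=\{y_M\mid M\text{ finite}\}$, because the chosen families $\mathcal R^<$, $\mathcal R^+_o$, and $\mathcal R^\times_o$ contain only finite sets.

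For the upper bound, we use the composition theorem for disjoint unions~\cite[Section 2]{Shelah}. From an MSO sentence $\psi$, it computes MSO sentences $\chi_1,\dots,\chi_r$ and $\psi'$ with the following property. A disjoint union satisfies $\psi$ if and only if its index set satisfies $\psi'$, where each index is coloured by the set of those $\chi_i$ that hold in its summand. By Lemma~\ref{lem:elim} with $h=0$, we may take $\psi'$ to be first-order.

Under either semantics, ``$T$ satisfies $\varphi$'' is an MSO statement about $(A^\omega,\gamma_{\mathit{fin}},T)$. This structure is the disjoint union of its restrictions to the classes of traces that differ at only finitely many positions. Such a class can be enumerated arithmetically from any of its members, so its subsets can be coded by sets of numbers. Let $T$ be the set of traces of a finite transition system, given by a number. Then ``the class of $t$ satisfies $\chi_i$'' is a formula of second-order arithmetic in $t$ and that number. Representing indices by traces, the same holds for $\psi'$. This settles model-checking and, by quantifying the number, finite-state satisfiability. For satisfiability, bind $T$ by a set quantifier before applying the composition theorem.
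\end{proof}

\subsection{Arbitrary Modalities}

A \emph{modality} is an LTL formula $\mu(q_1,\dots,q_r)$. It is \emph{bounded} if there is an $m$ such that its truth depends only on the first $m$ positions. For example, $\X q$ is bounded, while $\F q$, $\G\F q$, and $q_1\Until q_2$ are not. For a set $\mathcal M$ of modalities, $\HL(\mathcal M)$ consists of the sentences whose bodies are built from atoms by Boolean connectives and by substitution into members of $\mathcal M$.

\begin{thm}\label{thm:mod}
Let $\mathcal M$ be a finite set of modalities. Under both semantics, the following hold.
\begin{enumerate}
\item If all members of $\mathcal M$ are bounded, then the three problems for $\HL(\mathcal M)$ are decidable.
\item Otherwise, they are polynomial-time equivalent to truth in third-order arithmetic, and $\Sigma^2_k$-complete on $\Sigma_k$-sentences for each $k\ge2$. The lower bounds use a single proposition and do not nest members of $\mathcal M$.
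\end{enumerate}
\end{thm}

For the proof, we find a word on which an unbounded modality can be flipped in infinitely many disjoint ways. A \emph{cylinder} over a finite alphabet $B$ is a set $uB^\omega$ with $u\in B^*$.

\begin{lem}\label{lem:flip}
Let $L\subseteq B^\omega$ be Borel and not clopen. Then there are a word $w$, pairwise disjoint sets $P_n\subseteq\nats$, and words $w_n$, for $n\in\nats$, such that $w_n$ agrees with $w$ outside $P_n$, and $w_n\in L$ if and only if $w\notin L$.
\end{lem}

\begin{proof}
Call $L$ and its complement the two \emph{sides}. First, assume that a side $K$ is comeager in a cylinder $uB^\omega$ that contains a word $w\notin K$. We use the standard interval argument for comeager sets (cf.~\cite{Talagrand}). Let $V_0\supseteq V_1\supseteq\cdots$ be dense open subsets of the cylinder whose intersection is contained in $K$. For all $j$ and all $i\ge|u|$, there is a nonempty finite word $z$ such that every word in the cylinder that carries $z$ from position $i$ on lies in $V_j$. To find it, treat the finitely many prefixes of length $i$ in turn, extending $z$ each time.

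Hence, the positions from $|u|$ on can be cut into consecutive finite intervals such that a word in the cylinder lies in $V_j$ if it carries a certain word $z_j$ on the $j$-th interval. Split the intervals into infinitely many infinite families, and let $P_n$ be the union of the $n$-th family. Let $w_n$ carry the words $z_j$ on the intervals of that family and agree with $w$ elsewhere. Then $w_n$ lies in infinitely many $V_j$, hence in all of them, and thus in $K$.

In the remaining case, a side contains every cylinder in which it is comeager. Let $w$ be a boundary point of $L$, and let $K$ be the side that does not contain $w$. For each $i$, the cylinder given by the first $i$ letters of $w$ meets $K$. So the other side is not comeager in it, i.e., $K$ is not meager in it. By the Baire property, $K$ is comeager in a subcylinder, and therefore contains that subcylinder. Thus, $w$ can be moved into $K$ by changing it on a finite interval that starts at $i$. Choose such intervals $P_0,P_1,\dots$, each starting after the end of the previous one.
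\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mod}]
1.) Given a sentence, one can compute an $m$ such that its body depends only on the first $m$ positions. Then traces can be replaced by their prefixes in $A^m$, and sets of traces by sets of such prefixes. So the sentence can be evaluated from the set of length-$m$ prefixes of the model. This set is computable for a finite transition system, and every subset of $A^m$ arises from one.

2.) Let $\mu(q_1,\dots,q_r)\in\mathcal M$ be unbounded. Its language $L$ over $B=2^{\{q_1,\dots,q_r\}}$ is Borel and, by compactness, not clopen. Take $w$, $P_n$, and $w_n$ from Lemma~\ref{lem:flip}, and let $w'$ be a word that agrees with $w_n$ on $P_n$ for every $n$. Fix $p\in\ap$ and consider the template $\gamma=\mu(\beta_1,\dots,\beta_r)$, where
\[
\beta_j=(p_\pi\wedge p_{\pi'}\wedge p_{\sigma_j'})\vee(\neg(p_\pi\wedge p_{\pi'})\wedge p_{\sigma_j}).
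\]
Using singleton parameters, fix $\sigma_j$ and $\sigma_j'$ to be traces on which $p$ holds exactly where $q_j$ holds in $w$ and $w'$, respectively. Let $p$ hold on $x_n$ exactly in $P_n$, and on $y_M$ exactly in $\bigcup_{i\in M}P_i$.

On $(x_n,y_M)$, the truth values of $\beta_1,\dots,\beta_r$ spell out $w_n$ if $n\in M$, and $w$ otherwise. So $\gamma$ or its negation shows that $\{\gamma\}$ encodes membership. The claims follow from Theorem~\ref{thm:mem} and Proposition~\ref{prop:upper}.
\end{proof}

\section{Related Work}\label{sec:rel}

The closest work is that of Frenkel, Regaud, and Zimmermann~\cite{FRZ}. We reuse their upper bounds, and $\varphi_{\mathit{full}}$ follows their idea of using a universal set quantifier to demand a trace for each set of numbers. Their fragments restrict the quantified sets by guards or fixed points, whereas ours restrict the body. Regaud and Zimmermann~\cite{RZ} showed that two reusable set variables suffice for the full logic. Finkbeiner, Frenkel, and Rohde~\cite{FFR} analysed the alternation of set quantifiers over tree-shaped and acyclic systems, where closed-world model-checking is decidable.

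For HyperLTL, depth-one bodies were studied by Mascle and Zimmermann~\cite{MZ} and by Mittal~\cite{Mittal}. That such bodies see little more than the set of columns is used in those works, as is the representation of numbers by chains of sets. Mittal also proved that satisfiability of depth-one sentences over closed sets of traces is equivalent to truth in second-order arithmetic. L\"uck~\cite{Luck} showed that LTL with team semantics and Boolean negation reaches third-order arithmetic with only $\F$ and at small temporal depth. So it was known that shallow formulas can encode higher-order arithmetic. These reductions choose the temporal formulas they need, while Theorem~\ref{thm:main} covers every prescribed finite set of flat templates.

The contrast between tree decompositions and the coding of arbitrary relations by unary parameters goes back to Baldwin and Shelah~\cite{BS}. The use of two crossing equivalence relations in Lemma~\ref{lem:obstr}.3 is a standard instance of such coding. On hereditary classes of finite graphs, MSO collapses to first-order logic exactly for bounded shrub-depth, by results of Gajarsk\'y and Hlin\v en\'y~\cite{GH} and M\"ahlmann~\cite{Mahlmann}. Sankaran~\cite{Sankaran} studied infinite graphs of bounded shrub-depth. Third-order hardness needs more than arbitrarily large finite obstructions, and Section~\ref{sec:wild} supplies a single obstruction of the size of the continuum.

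Difunctionality and decomposability are familiar from universal algebra, the latter from the Baker--Pixley theorem~\cite{BP}. Linearly ordered observations are also a known source of decidability for strategic reasoning under imperfect information~\cite{BMMRV}, from where we take the term ``hierarchical''.

\section{Conclusion}\label{sec:conc}

The third-order complexity of $\HL$ persists for every finite set of flat templates that is not hierarchical, and for every set of LTL modalities with an unbounded member. In these fragments, $k\ge2$ blocks of set quantifiers correspond to the $k$-th level of third-order arithmetic. For hierarchical flat templates, set quantifiers can be eliminated over nonempty models, and satisfiability and model-checking are decidable.

One question about hierarchical templates remains: we have shown finite-state satisfiability under standard semantics to be recursively enumerable, but not decidable. It would also be interesting to classify larger classes of templates. At depth two, Proposition~\ref{prop:two} shows that there are at least three cases. At depth one, the template $(p_\pi\leftrightarrow p_{\pi'})\Until(\neg p_\pi\wedge p_{\pi'})$ defines the lexicographic order. A classification that admits the until operator must therefore deal with the monadic theory of that order, a close relative of the monadic theory of the real line~\cite{Shelah}.

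\end{document}
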